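# The Least Power That Sustains a Chain Fountain: Pulsed Operation and Unpowered Lifting in the Three-State Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A steady chain fountain can stand above its natural height only if an actuator supplies power. We ask whether an unsteady fountain must pay the same price. For the three-state model with an unrestricted signed pickup force, we determine the least mean power needed for a prescribed mean height, under one explicit inequality on that height and the boundary coefficients.

For deposition coefficient $\beta\le1/4$, a device with no power source can raise the mean height exactly when the pickup coefficient satisfies $\alpha>3(1-\beta)/(7-8\beta)$, and we find the supremal height. The motions we construct to approach it put the chain under compression. With a weak force and a taut chain, the threshold is $5(1-\beta)/(11-12\beta)$, apart from an undecided equality case. Above it a spring-loaded cam suffices.

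We also prove that every unforced solution that stays in the physical domain converges to the steady fountain, and that no brake can keep the apex a fixed distance above its natural height.

## 1 Introduction

Chain leaving a raised container gives up potential energy continuously, and much of that energy is lost at pickup and at the floor. A spring or flywheel coupled to the moving chain could take energy during one part of a cycle and return it during another. Could such a device make the fountain higher without supplying any net work? More generally, is steady motion the cheapest way to hold a fountain at a given height?

The question has content because the height is supported by momentum fluxes, which are quadratic in the speeds, while the losses are cubic. Modulating the pickup speed increases both. The boundary coefficients decide which increase wins.

### Mechanical and control-theoretic background

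Biggins and Warner [1] found the steady height and observed that energy conservation limits it to the height of the drop. Biggins [2] derived the transient equations and integrated them numerically. Mayet and Pfeiffer [3] designed an apparatus that selects a stationary fountain.

The closest work is that of Tomov [4], who added a pickup force to the transient model. He derived its energy balance, proved local exponential stability, and showed that a steady height above the natural one requires active assistance. He left global attraction open. His classification of achievable heights concerns equilibria, and we know of no treatment of unsteady operation under an energy budget.

Our tools are established ones. Storage functions go back to Willems [5], and their use to certify optimal steady operation is developed in [6, 7]. Improvement by rapid switching and by small harmonic forcing are classical in periodic control [8, 9]. Section 5 computes a second variation of the kind introduced in [9]. Shifting an energy to a nonzero operating point is also a known device [10]. The fountain identities built with these tools, and the resulting optimal values and thresholds, are what this paper adds.

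### Contributions and their scope

Theorem 3.2 gives the least power under condition (3.4), with no limit on force or tension. Corollary 3.3 gives the highest unpowered fountain for $\beta\le1/4$. Theorem 4.1 proves attraction of the natural equilibrium for all solutions that remain in the physical domain.

Theorem 5.1 uses this attraction to decide, outside a critical case, whether weak unpowered devices can raise the mean height of a taut chain. Section 6 gives two obstructions to keeping the apex above the natural height at all times. All statements concern the reduced model with an unlimited supply of chain.

## 2 Model, input, and power budget

Forces and energies are divided by the linear density. Let $H>0$ be the drop, $h$ the apex height, and $v,w$ the rising and falling speeds. Put
$$L=H+h,\qquad q=\frac{v-w}{2},\qquad s=\frac{v+w}{2}.$$
With a downward pickup force $u$, the equations of [2, 4] are
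$$\dot h=q,\qquad h\dot v=s^2-(1-\alpha)v^2-gh-u,\qquad L\dot w=gL-s^2+\beta w^2.\tag{2.1}$$
As in [4], we assume $\alpha>0$, $\beta\ge0$ and $\alpha+\beta<1/2$. We abbreviate
$$a=\tfrac12-\alpha,\qquad b=\tfrac12-\beta,\qquad k=3-4\beta.$$
Thus $a,b>0$, $a+b>1/2$ and $k+1=4(1-\beta)$.

The equilibrium at height $r$ has both speeds equal to $v_r=\sqrt{g(H+r)/(1-\beta)}$. For $u=0$ the equilibrium is $x^*=(h^*,v^*,v^*)$, where
$$h^*=\frac{\alpha H}{a+b},\qquad (v^*)^2=\frac{gH}{a+b}.$$
Its Jacobian $J$ is Hurwitz [4, Theorem 4.1].

A **motion** is a locally absolutely continuous solution $x=(h,v,w)$ on $[0,\infty)$, with $u$ locally integrable and $h,v,w>0$ throughout. It is **taut** if the pickup tension $T_P=(1-\alpha)v^2+u$ is nonnegative. The work supplied by the device is
$$W(t)=-\int_0^t uv\,\mathrm d\tau .$$
A motion is **unpowered** if $W$ is bounded above. This includes any arrangement of brakes, springs, flywheels and regenerative motors with a finite initial store of energy. The mean power, mean height and sustained height are
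$$\overline P=\limsup_{t\to\infty}\frac{W(t)}t,\qquad \overline h=\limsup_{t\to\infty}\frac1t\int_0^t h\,\mathrm d\tau,\qquad \underline h=\liminf_{t\to\infty}h(t).$$

Let $E=\tfrac12(hv^2+Lw^2)+gh^2$. The product rule and (2.1) give, almost everywhere,
$$\dot E=gHw-av^3-bw^3-uv,\tag{2.2}$$
$$\frac{\mathrm d}{\mathrm dt}(Lw)=gL-\frac{v^2+kw^2}{4},\tag{2.3}$$
$$\frac{\mathrm d}{\mathrm dt}(hv+Lw)=gH-av^2-bw^2-u.\tag{2.4}$$
Equation (2.2) is [4, Proposition 3.1]. The case $g=0$ of (2.3) appears in [4, Theorem 11.1].

## 3 Least power and achievable heights

Suppose that the falling leg moves at a constant speed $c$, while the rising leg switches rapidly between rest and a speed $V\ge c$. The two legs carry the same mean flow if the rising leg moves for a fraction $c/V$ of the time. Balances (2.3) and (2.2) then suggest the following definitions at height $r$, with $\ell=g(H+r)$:
$$V=\frac{4\ell-kc^2}{c},\qquad \varphi_r(c)=acV^2+bc^3-gHc,\qquad P(r)=\min_{0<c\le v_r}\varphi_r(c).\tag{3.1}$$
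The condition $V\ge c$ is equivalent to $c\le v_r$. At $c=v_r$ we have $V=c$, and $\varphi_r(v_r)$ is the power of the steady fountain.

Expanding gives
$$\varphi_r(c)=\frac{16a\ell^2}{c}-(8ak\ell+gH)c+(ak^2+b)c^3 .$$
This function is strictly convex and tends to infinity as $c\downarrow0$. Its derivative is
$$\varphi_r'(c)=3bc^2-gH-aV^2-4akcV.\tag{3.2}$$
The minimizer in (3.1) is therefore $\min\{v_r,\sqrt y\}$, where $y$ is the positive root of
$$3(ak^2+b)y^2-(8ak\ell+gH)y-16a\ell^2=0 .$$

The next identity compares this candidate with an arbitrary motion.

**Proposition 3.1 (Power identity).** *Let $c$ be either $v_r$ or a critical point of $\varphi_r$ in $(0,v_r)$, and let $V$ be as in (3.1). Set*
$$m=\frac{3aV^2+3bc^2-gH}{2(V+kc)},$$
$$\Psi(v,w)=(v-V)^2(av+2aV-m)+(w-c)^2(bw+2bc-km).$$
*There is a smooth function $\Sigma$, bounded below on $h,v,w>0$, such that every motion satisfies*
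$$\dot W=\varphi_r(c)+4mg(h-r)+\Psi(v,w)+\dot\Sigma .\tag{3.3}$$

*Proof.* Put $\nu=2mV-3aV^2$. Expanding $\Psi$ and using the definition of $m$ gives
$$\Psi=av^3+bw^3-m(v^2+kw^2)-gHw+\nu(v-w)+\Psi(0,0).$$
We have $\Psi(V,c)=0$. If $c<v_r$, then $\varphi_r'(c)=0$ and (3.2) give $m=2aV$, so $\Psi(0,c)=0$ as well. If $c=v_r$, then $c/V=1$. In both cases
$$\frac cV\Psi(V,c)+\Bigl(1-\frac cV\Bigr)\Psi(0,c)=0 .$$
Inserting the expansion and using $cV+kc^2=4\ell$ yields $\Psi(0,0)=4m\ell-\varphi_r(c)$.

By (2.2), it follows that
$$\dot W=\dot E+\Psi+m(v^2+kw^2)-2\nu\dot h+\varphi_r(c)-4m\ell .$$
Eliminating $v^2+kw^2$ by (2.3) proves (3.3), with
$$\Sigma=E-4mLw-2\nu h=\tfrac12hv^2+\tfrac12L(w-4m)^2+gh^2-8m^2L-2\nu h .$$
The first two terms on the right are nonnegative. The others form a quadratic in $h$ with positive leading coefficient. ∎

**Theorem 3.2 (Least power).** *Let $r>0$ satisfy*
$$\Bigl(3a-b-\frac{4b}{k}\Bigr)v_r^2\le gH.\tag{3.4}$$

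1. *There is $m>0$ such that every motion satisfies*
$$W(t)\ge P(r)\,t+4mg\int_0^t(h-r)\,\mathrm d\tau-C\qquad(t\ge0),\tag{3.5}$$
*where $C$ depends only on $r$, the parameters and the initial state. In particular, $\overline h\ge r$ implies $\overline P\ge P(r)$.*

2. *For each $\delta>0$ there is a smooth periodic motion with $h\ge r$ at all times and $\overline P\le P(r)+\delta$.*

3. *The steady fountain attains $P(r)$ if and only if*
$$\bigl(3b-(4k+1)a\bigr)v_r^2\le gH.\tag{3.6}$$

*Proof.* By (3.2), condition (3.6) says that $\varphi_r'(v_r)\le0$. Strict convexity proves part 3.

For part 1, apply Proposition 3.1 with $c$ the minimizer in (3.1). It suffices to show that
$$0<m\le2aV,\qquad km\le2bc,\tag{3.7}$$
since then $\Psi\ge0$ for positive speeds and we can integrate (3.3).

If $c<v_r$, then $m=2aV$. Also $\varphi_r'(c)=0$ gives $4akV<3bc$, so (3.7) holds. If $c=v_r$, then
$$m=\frac{3(a+b)c^2-gH}{2(k+1)c}.$$
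This is positive because $c^2>gH$ and $a+b>1/2$. The inequality $m\le2ac$ rearranges to (3.6), and $km\le2bc$ rearranges to (3.4).

For part 2, the equilibrium suffices when $c=v_r$, so assume $c<v_r$. Choose a smooth positive function $f$ of period one with
$$\int_0^1 f=c,\qquad \int_0^1f^2\ge cV,\qquad a\int_0^1f^3\le acV^2+\frac\delta2 .$$
To obtain it, take $V'$ slightly larger than $V$ and the step function equal to $V'$ on a fraction $c/V'$ of the period and zero elsewhere. Mollify it and mix in a small amount of the constant $c$.

Define $r'\ge r$ by $4g(H+r')=\int_0^1f^2+kc^2$. Let $\chi$ be the periodic function with $\chi'=(f-c)/2$ and $\min\chi=0$. Then
$$\int_0^1(\chi')^2=g(H+r')-(1-\beta)c^2 .$$
Prescribe $h(t)=r'+\varepsilon\chi(t/\varepsilon)$. In the time $\tau=t/\varepsilon$, the falling-leg equation becomes
$$\frac{\mathrm dw}{\mathrm d\tau}=\varepsilon\left[g-\frac{(w+\chi')^2-\beta w^2}{H+r'+\varepsilon\chi}\right].$$
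Uniformly for an initial value $w_0\in[c/2,2c]$, the increment over one period is
$$\varepsilon\,\frac{(1-\beta)(c^2-w_0^2)}{H+r'}+O(\varepsilon^2).$$
For small $\varepsilon$, the intermediate value theorem gives a periodic solution $w=c+O(\varepsilon)$.

Put $v=w+2\chi'=f+O(\varepsilon)$, which is positive, and define $u$ by the rising-leg equation. This is a periodic motion with $h\ge r$. By (2.2), its mean power is $a\int_0^1f^3+bc^3-gHc+O(\varepsilon)$. This is at most $P(r)+\delta$ for small $\varepsilon$. ∎

**Corollary 3.3 (The highest unpowered fountain).** *Let $\beta\le1/4$, and set*
$$\alpha_1=\frac{3(1-\beta)}{7-8\beta}.$$

1. *If $\alpha\le\alpha_1$, then $\int_0^t(h-h^*)\,\mathrm d\tau$ is bounded above along every unpowered motion. In particular, $\overline h\le h^*$.*

2. *If $\alpha>\alpha_1$, then the suprema of $\overline h$ and of $\underline h$ over all unpowered motions both equal*
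$$h^\sharp=H\left(\frac{k+\sqrt{k^2+b/a}}{8b}-1\right)>h^*.\tag{3.8}$$

*Proof.* The condition $\alpha\le\alpha_1$ is equivalent to $b\le(2k+1)a$, which is (3.6) at $r=h^*$. At that height, (3.4) reads $ka\le(k+2)b$. This holds because $a<1/2$, $b=(k-1)/4$ and $k\ge2$:
$$(k+2)b-ka>\tfrac14(k-2)(k+1)\ge0.\tag{3.9}$$
Hence $P(h^*)=\varphi_{h^*}(v^*)=0$, and (3.5) proves part 1.

Now let $b>(2k+1)a$. Then $b>3a$, so (3.4) holds for every $r$. Writing $A=cV$ and $B=c^2$ in (3.1), we see that $P(r)\le0$ exactly when there are $A\ge B>0$ with
$$A+kB=4g(H+r),\qquad aA^2+bB^2\le gHB .$$
The last inequality describes the elliptic disc $aA^2+b(B-B_0)^2\le bB_0^2$, where $B_0=gH/(2b)$. Put $D=\sqrt{k^2+b/a}$. By Cauchy–Schwarz, the maximum of $A+kB$ on this disc is $B_0(k+D)=4g(H+h^\sharp)$. It is attained only at
$$A=B_0\frac{D^2-k^2}{D},\qquad B=B_0\frac{D+k}{D}.$$
Here $A>B$, because $D>k+1$. The point $A=B=(v^*)^2$ also lies in the disc, so $h^\sharp>h^*$.

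For $r>h^\sharp$ we have $P(r)>0$. Theorem 3.2 therefore gives $\overline h\le h^\sharp$ for every unpowered motion.

Decreasing $A$ slightly from the maximizer enters the interior of the disc. Thus $P(r)<0$ for $r$ just below $h^\sharp$. Theorem 3.2 then supplies a periodic motion with $h\ge r$ and negative mean power, and such a motion is unpowered. ∎

### 3.1 What the power law tells us

For the bead chain fitted in [2], $\alpha=0.12$ and $\beta=0.11$, so $h^*\approx0.16H$. Conditions (3.4) and (3.6) hold for all $r\le5.3H$. Throughout that range no forcing history is cheaper than the steady fountain, which is taut. For the illustrative coefficients $(0.12,0.02)$ of [4], the range extends to $396H$.

For $\beta=0$, condition (3.4) holds at every height once $\alpha\ge1/9$. Pulsing is cheaper at sufficiently large heights exactly when $\alpha>5/13$, and unpowered lifting begins at $\alpha_1=3/7$. At $\alpha=0.49$, we have $h^*\approx0.96H$ and $h^\sharp\approx1.67H$. As $\alpha\uparrow1/2$, the natural height tends to $H$ while $h^\sharp$ tends to infinity.

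The pulsed motions have accelerations of order $1/\varepsilon$. Since $T_P=s^2-gh-h\dot v$, they are not taut. Section 5 constructs taut lifting motions. To treat all weak devices there, we first need to know that a small force keeps the fountain near $x^*$.

## 4 Global stability of the natural fountain

From now on, write $c=v^*$, $\tilde h=h-h^*$, $\tilde v=v-c$ and $\tilde w=w-c$. Define
$$\Lambda=\tfrac12h\tilde v^2+\tfrac12L\tilde w^2+g\tilde h^2 .$$
This is the mechanical energy with each leg speed measured relative to the steady flow.

**Theorem 4.1 (Global attraction and small inputs).** *Every motion satisfies*
$$\dot\Lambda=-a(v+c)\tilde v^2-b(w+c)\tilde w^2-u\tilde v.\tag{4.1}$$
*There are $U_0,K>0$, depending only on the parameters, such that $|u|\le U\le U_0$ implies*
$$\limsup_{t\to\infty}|x(t)-x^*|\le KU.\tag{4.2}$$
*In particular, every motion with $u=0$ converges exponentially to $x^*$.*

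*Proof.* Since $gh^*=\alpha c^2$, the function $\Lambda$ differs by a constant from
$$E-c(hv+Lw)+2ac^2h .$$
Differentiate using (2.2), (2.4) and $gH=(a+b)c^2$. The factorization $z^3-cz^2-c^2z+c^3=(z+c)(z-c)^2$ gives (4.1).

Fix units and let $0<U\le1$. Below, $K$ and the constants in $O(U)$ depend only on the parameters. Young's inequality gives
$$\dot\Lambda\le-\tfrac12ac\,\tilde v^2-bc\,\tilde w^2+\frac{U^2}{2ac}.$$
Thus the upper limit of the time average of $\tilde v^2+\tilde w^2$ is at most $KU^2$.

Moreover, $\Lambda$ grows at most linearly. Hence $L$ grows at most like $t^{1/2}$, and $Lw\le Lc+\sqrt{2L\Lambda}=o(t)$. Averaging (2.3) now gives $\overline h\le K$.

Applying these two bounds to $h+U^{-2}(\tilde v^2+\tilde w^2)$, we find an interval $I$ of length one with
$$\int_Ih\le K,\qquad \int_I(\tilde v^2+\tilde w^2)\le KU^2 .$$
On $I$ the oscillation of $h$ is at most $\int_I|q|=O(U)$, and therefore $h\le K$ there.

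Choose times $t_1,t_2$ in the first and last thirds of $I$ at which $|\tilde v|+|\tilde w|=O(U)$. The values of $Lw$ at these times differ by $O(U)$. Write (2.3) as
$$\frac{\mathrm d}{\mathrm dt}(Lw)=g\tilde h-\tfrac14\bigl[(v^2-c^2)+k(w^2-c^2)\bigr].$$
The integral of the bracket over $[t_1,t_2]$ is $O(U)$ by Cauchy–Schwarz. Consequently $\tilde h(t_1)=O(U)$, and so $|x(t_1)-x^*|=O(U)$.

Since $J$ is Hurwitz, there is a positive definite quadratic form $Q$ in $x-x^*$ with $\dot Q\le-\kappa Q+KU^2$ near $x^*$, for some $\kappa>0$. For small $U$ the motion stays in that neighbourhood after $t_1$, and (4.2) follows.

If $u=0$, apply (4.2) with arbitrarily small $U$, and then use $\dot Q\le-\kappa Q$. ∎

The theorem excludes self-sustained oscillations of every amplitude in the unforced model. Some solutions leave the physical domain in finite time, and the theorem makes no claim about them.

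## 5 Weak devices and taut lifting

Linearizing the first and third equations of (2.1) gives
$$\dot{\tilde h}=\tfrac12(\tilde v-\tilde w),\qquad (H+h^*)\dot{\tilde w}=g\tilde h-c\tilde v-2bc\tilde w.\tag{5.1}$$
With $\tilde v$ as input this system is stable, and its transfer function to $\tilde w$ is
$$G(z)=\frac{g-2cz}{2(H+h^*)z^2+4bcz+g}.$$
Define
$$p_1=b-(3k+2)a,\qquad p_2=ka-(2k+3)b,$$
$$\Pi(\omega)=p_1+p_2|G(i\omega)|^2,\qquad \Pi^*=\sup_{\omega>0}\Pi(\omega).$$

Let $\xi(t)=\int_0^tv\,\mathrm d\tau$ be the length of chain picked up. By a **cam** we mean the force law
$$u=\varepsilon\sin(\omega\xi/c).\tag{5.2}$$
It models a massless sprocket that turns an eccentric against a spring. Its work is
$$W=-\frac{\varepsilon c}{\omega}\bigl(1-\cos(\omega\xi/c)\bigr)\le0,$$
so it needs no initial store of energy.

**Theorem 5.1 (Lifting by a weak force).**

1. *If $\Pi^*<0$, there is $U_1>0$ such that $\overline h\le h^*$ for every unpowered motion with $|u|\le U_1$.*

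2. *If $\Pi(\omega)>0$, then for every sufficiently small $\varepsilon>0$ the cam (5.2) has a taut periodic motion. Its mean height is*
$$h^*+\frac{|\hat v|^2\,\Pi(\omega)}{8(a+b)g}\,\varepsilon^2+O(\varepsilon^3)>h^*,\tag{5.3}$$
*where $|\hat v|>0$ is the amplitude of the linearized response of $v$ to $u=\sin\omega t$. Every motion driven by this cam converges to that periodic orbit and has the same mean height.*

3. *If $\beta\le1/4$, then $\Pi^*$ has the sign of $\alpha-\alpha_2$, where*
$$\alpha_2=\frac{5(1-\beta)}{11-12\beta}.$$

*Proof.* Apply Proposition 3.1 with $r=h^*$ and $V=c$, so that $m=(a+b)c/(k+1)$ and $\varphi_r(c)=0$. Multiplying (3.3) by $(k+1)/c$ gives the exact identity
$$4(a+b)g\,\tilde h=p_1\tilde v^2+p_2\tilde w^2+\frac{k+1}{c}\bigl(\dot W-\dot\Sigma-a\tilde v^3-b\tilde w^3\bigr).\tag{5.4}$$

*Part 1.* Let $\Gamma=\sup_\omega|G(i\omega)|$ and $p_2^+=\max\{p_2,0\}$. Since $G$ vanishes at infinity, $\Pi^*=p_1+p_2^+\Gamma^2$.

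Suppose $|u|\le U$, with $U>0$ small. By Theorem 4.1, $|x-x^*|\le2KU$ after some time $t_0$. The pair $(\tilde h,\tilde w)$ then solves (5.1) up to a remainder $N$ with
$$|N|\le KU(|\tilde h|+|\tilde v|+|\tilde w|).$$
Let $\|\cdot\|$ be the $L^2$ norm on $[t_0,t]$, and let $C$ denote constants independent of $t$. Stability of (5.1) gives
$$\|\tilde h\|+\|\tilde w\|\le K(\|\tilde v\|+\|N\|)+C .$$
For small $U$ it follows that $\|N\|\le KU\|\tilde v\|+C$. Causality and Plancherel's theorem now give
$$\|\tilde w\|\le(\Gamma+KU)\|\tilde v\|+C .$$
Integrate (5.4), using that $W$ is bounded above and $\Sigma$ is bounded below:
$$4(a+b)g\int_{t_0}^t\tilde h\le(\Pi^*+KU)\|\tilde v\|^2+C\|\tilde v\|+C .$$
The right side is bounded above once $\Pi^*+KU<0$.

*Part 2.* Near $x^*$, use $\xi$ as the independent variable. Dividing the vector field by $v$ gives a smooth equation of period $2\pi c/\omega$ in $\xi$.

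At $\varepsilon=0$, its period map fixes $x^*$ and has derivative $e^{2\pi J/\omega}$ there. In a suitable norm, it therefore contracts a fixed ball about $x^*$ into itself for all small $\varepsilon$. The fixed point depends smoothly on $\varepsilon$ and gives a periodic solution
$$x=x^*+\varepsilon x_1(\xi/c)+O(\varepsilon^2),$$
where $x_1(t)$ is the periodic linearized response to $u=\sin\omega t$. This solution is taut because $T_P=(1-\alpha)c^2+O(\varepsilon)$.

The two speed components of $x_1$ are sinusoids of amplitudes $|\hat v|$ and $|G(i\omega)||\hat v|$. If $\hat v$ vanished, (5.1) would force $x_1=0$, contradicting the linearized rising-leg equation.

Average (5.4) over one period. The terms $\dot W$ and $\dot\Sigma$ contribute zero, and $\mathrm dt=(1/c+O(\varepsilon))\,\mathrm d\xi$. This proves (5.3).

By Theorem 4.1, every motion driven by the cam eventually stays in the ball of contraction. It therefore converges, as a function of $\xi$, to the periodic solution. Its mean height is the limiting ratio of $\int(h/v)\,\mathrm d\xi$ to $\int(1/v)\,\mathrm d\xi$, and so it also equals (5.3).

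*Part 3.* Inequality (3.9) gives $p_2<0$. Hence $\Pi^*=p_1=(11-12\beta)(\alpha-\alpha_2)$. ∎

The mean height of a taut, unpowered fountain can even exceed the steady ceiling $H$ of [1].

**Corollary 5.2.** *For $\beta=0$ and $\alpha<1/2$ sufficiently close to $1/2$, there is a cam with a taut periodic motion whose mean height exceeds $H$.*

*Proof.* At $(\alpha,\beta)=(1/2,0)$ we have $h^*=H$ and $p_1=1/2$. Identity (5.4) is algebraic and remains valid there. With time measured in units of $h^*/v^*$, the characteristic polynomial of $J$ is
$$z^3+\tfrac12z^2+\tfrac78z+\tfrac18,$$
which is Hurwitz because $\tfrac12\cdot\tfrac78>\tfrac18$.

The construction in part 2, with $\omega$ large and $\varepsilon$ small, therefore gives a periodic motion with $T_P>0$ and mean height above $H$. Keep this cam fixed. The attracting fixed point of the period map depends continuously on $\alpha$, so both strict inequalities persist when $\alpha$ is slightly decreased. ∎

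### 5.1 Why a condition on deposition is needed

When $\beta$ is close to $1/2$, the subsystem (5.1) is lightly damped, and resonance provides a second way to lift the fountain. At $\omega^2=g/(2(H+h^*))$ we have
$$|G(i\omega)|^2=\frac{3-\beta}{8b^2}.$$
For $(\alpha,\beta)=(0.03,0.45)$, this gives $\Pi(\omega)=-2.582+0.294\times127.5>0$. A cam raises this fountain although $\alpha<\alpha_1$. Thus neither condition (3.4) nor the restriction on $\beta$ in Corollary 3.3 can simply be removed.

## 6 What a brake or a taut chain cannot sustain

The cam raises the mean height by order $\varepsilon^2$, while the apex oscillates by order $\varepsilon$. We now consider keeping the apex above $h^*$ at all times. The first result extends the steady braking limit of [4] to every braking history, over the whole parameter range.

**Proposition 6.1 (Brakes).** *Every motion with $u\ge0$ has $\underline h\le h^*$.*

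*Proof.* Substituting $v=w+2q$ in (2.1) gives
$$\dot v+\dot w=\frac{\alpha w^2-4awq-(1+4a)q^2-u}{h}-\frac{(1-\beta)w^2+2wq+q^2}{L}.$$
The integrating factor $h^{2a}L$ removes both terms in $wq$:
$$\frac{\mathrm d}{\mathrm dt}\bigl[h^{2a}L(v+w)\bigr]=-h^{-2\alpha}\bigl[(a+b)(h-h^*)w^2+Hq^2+Lu\bigr].\tag{6.1}$$
Suppose that $h\ge h^*+\delta$ for all $t\ge t_0$, with $\delta>0$. Since $2\alpha<1$, the function $h^{-2\alpha}(h-h^*)$ is bounded below by a positive constant on this range. Also $1/L\le Kh^{-2\alpha}$.

The quantity differentiated in (6.1) is positive, so integration gives
$$\int_{t_0}^\infty\Bigl(w^2+\frac{q^2}{L}\Bigr)\mathrm dt<\infty .$$
But $\dot w\ge g-2(w^2+q^2)/L$. Hence $w\to\infty$, contradicting the integrability of $w^2$. ∎

For devices that store energy, tension supplies a different obstruction. It limits how quickly a descending apex can be turned around.

**Proposition 6.2 (Taut motions near equilibrium).** *Let $\beta\le1/4$. There is a neighbourhood $\mathcal N$ of $x^*$ such that every taut unpowered motion that stays in $\mathcal N$ has $\underline h\le h^*$. No bound on the force is assumed.*

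*Proof.* By Corollary 3.3 we may assume $b>(2k+1)a\ge5a$. Choose units with $g=v^*=1$. Then $h^*=\alpha$, $H=a+b$ and $L=1-\beta+\tilde h$. Take $\mathcal N$ bounded, and suppose that $\tilde h\ge\delta>0$ for all large times.

Tautness gives
$$2\ddot h\le\frac{s^2}{h}-1-\dot w .$$
By (2.1), the right side is a continuous function of the state. At $x^*$ it equals $\gamma_0=(1+2a)/(1-2a)$. For any $\gamma>\gamma_0$ we can therefore choose $\mathcal N$ so that $\ddot h\le\gamma/2$.

We use the usual Taylor argument for Glaeser's inequality [11]. For large $t$,
$$0\le\tilde h(t+\tau)\le\tilde h(t)+\tau q(t)+\tfrac14\gamma\tau^2\qquad\text{at }\ \tau=-2q(t)/\gamma .$$
Consequently
$$q^2\le\gamma\tilde h.\tag{6.2}$$

Let $\langle\cdot\rangle$ denote limits of time averages along a sequence for which all the averages below converge. Since $h$ is bounded, $\langle v\rangle=\langle w\rangle=:\mu>0$. Let $\sigma_v^2,\sigma_w^2$ be the corresponding variances.

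The motion is unpowered, so (2.2) gives $\langle av^3+bw^3\rangle\le(a+b)\mu$. For $z\ge0$ we have
$$z^3\ge\mu^3+3\mu^2(z-\mu)+2\mu(z-\mu)^2 .$$
It follows that $(a+b)(1-\mu^2)\ge2a\sigma_v^2+2b\sigma_w^2$. Using $b-a\ge4a$ and $2y^2+4z^2\ge\frac43(y-z)^2$, we obtain
$$(a+b)\langle1-w^2\rangle\ge2a\sigma_v^2+4a\sigma_w^2\ge\tfrac{16}3a\langle q^2\rangle.\tag{6.3}$$

Next, the falling-leg equation gives
$$\frac{\mathrm d}{\mathrm dt}(L^2w)=LR,\qquad R=\tilde h-q^2+(1-\beta)(1-w^2).$$
Thus $(1-\beta)\langle R\rangle=-\langle\tilde hR\rangle$. Since $R$ vanishes at $x^*$, for any $\theta>0$ we can shrink $\mathcal N$ so that $\langle R\rangle\le\theta\langle\tilde h\rangle$.

Combine this with (6.2), (6.3), $1-\beta>a+b$ and $a<1/10$:
$$(1-\theta)\langle\tilde h\rangle\le\bigl(1-\tfrac{16}3a\bigr)\langle q^2\rangle\le\gamma\bigl(1-\tfrac{16}3a\bigr)\langle\tilde h\rangle .$$
Finally, $(1+2a)(1-\frac{16}3a)<1-2a$. Choosing $\gamma$ close to $\gamma_0$ and $\theta$ small contradicts $\langle\tilde h\rangle\ge\delta$. ∎

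## 7 Scope and next developments

For $\beta=0$, the results give the following answer to the opening question.

| Pickup coefficient | Can an unpowered device raise the mean height? |
|---|---|
| $0<\alpha\le3/7$ | No, whatever force it applies. |
| $3/7<\alpha<5/11$ | Yes if compression is allowed, with supremum $h^\sharp$. No sufficiently weak force can do so. |
| $5/11<\alpha<1/2$ | Yes. An arbitrarily weak cam does so with a taut chain. |

The bead chain measured in [2] lies well within the negative case of Corollary 3.3. Observing unpowered lifting would require much smaller losses at one of the two boundaries. It would also require that the constitutive laws survive modulation of the speed. No experimental claim is made here.

Several mathematical questions remain open. For taut motions with unrestricted force and $\beta\le1/4$, we locate the onset of lifting only between $\alpha_1$ and $\alpha_2$, and we do not determine the greatest mean height. We have proved Proposition 6.2 only near equilibrium. We also leave open the critical case $\Pi^*=0$ and the least power when (3.4) fails.
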